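\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[toc,page]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\TC}{\boldsymbol{\Theta}_{C}}

\begin{document}

\title{\bf A Short Proof of the Existence and Consistency of the Maximum Pseudo $\beta$-Likelihood Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum pseudo $\beta$-likelihood estimator is a robust tool for fitting multivariate normal mixtures. Chakraborty, Basu and Ghosh studied its existence and weak consistency through a case analysis of degenerating parameters followed by empirical process theory. In this letter, both properties are deduced from one compactness lemma, whose proof is an application of Fatou's lemma. No uniform law of large numbers and no condition on the true mixing weights are needed. Existence holds for every sample size, and the convergence is almost sure. A convention for observations tied between two clusters has to be supplied: an example shows that the existence statement is false if such observations are counted in both.
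\end{abstract}

\noindent\textbf{Key Words:} Consistency, Density Power Divergence, Fatou's Lemma, Robust Clustering.

\section{Introduction}

Finite mixtures are the standard description of a population made up of several homogeneous groups (see McLachlan and Peel (2000) \cite{peel}). For continuous measurements, the usual choice is the $k$-component multivariate normal (MVN) mixture
\[
f_{\bt}(\bx)=\sum_{j=1}^{k}\pi_j\,\phi_p(\bx,\bmu_j,\bS_j),\qquad \bx\in\mathbb{R}^p.
\]
Here $\phi_p(\cdot,\bmu,\bS)$ is the $N_p(\bmu,\bS)$ density, the weights $\pi_j\ge0$ add up to one, and $\bt$ collects the $k$ components $(\pi_j,\bmu_j,\bS_j)$.

A few outliers can ruin a likelihood based fit of this model. Garc\'{i}a-Escudero et al.~(2008) \cite{tclust} addressed this by trimming, in their TCLUST method. Chakraborty et al.~(2022a) \cite{method} instead applied the density power divergence of Basu et al.~(1998) \cite{basu} within each cluster, obtaining the maximum pseudo $\beta$-likelihood estimator (MPLE$_\beta$). Its existence and weak consistency are Theorems 3.1 and 3.3 of Chakraborty et al.~(2022b) \cite{source}, where the data come from an MVN mixture whose weights satisfy
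\begin{equation}\label{assump}
\max_j\pi_j^0>\beta(1+\beta)^{-1-p/2}.
\end{equation}
Their argument follows the pattern of \cite{tclust}. Degenerating dispersions, means and weights are examined in turn for existence. The analysis is invoked again to confine the estimators to a compact set. A Glivenko--Cantelli property is then derived from Vapnik--\v{C}ervonenkis theory and a preservation theorem, and an argmax theorem is applied.

We replace these steps by one deterministic statement about weakly convergent distributions $P_n\Rightarrow P$. A constant sequence gives existence, and the empirical distributions give consistency. All degenerating components are treated together, because such a component eventually loses any given point to a component that does not degenerate. Condition (\ref{assump}) is not used.

The ingredients have a long history. Proving consistency from one-sided bounds goes back to Wald (1949) \cite{wald}, and letting mixing mass escape to infinity goes back to Kiefer and Wolfowitz (1956) \cite{kw}; see Chen (2017) \cite{chen} for a review. Cuesta and Matr\'{a}n (1988) \cite{cuesta} used the Skorokhod representation to prove the consistency of $k$-means. Rescaling the surviving weights is a device of \cite{tclust} and \cite{source}, and the comparison with a single inflated component is adapted from \cite{source}. What we add is their combination into a single short argument, and the treatment of ties.

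Section \ref{sec2} defines the estimator. Section \ref{sec3} proves the two theorems from the lemmas of Appendix \ref{appA}, and these two parts make up the whole proof. Section \ref{sec4} shows why ties need attention, and Section \ref{sec5} concludes. Appendix \ref{appB} records what remains true when ties are left unresolved.

\section{Maximum Pseudo $\beta$-Likelihood Estimation}\label{sec2}

Let $\bX_1,\bX_2,\ldots$ be independent observations from a distribution $F$ on $\mathbb{R}^p$, and let $F_n$ be the empirical distribution of the first $n$. Fix $\beta>0$, $c\ge1$ and $c_1>0$. The parameter space $\TC$ consists of those $\bt$ for which any eigenvalues $\lambda,\lambda'$ of the matrices $\bS_1,\ldots,\bS_k$ obey two constraints.
\begin{itemize}
\item \textbf{Eigenvalue Ratio (ER) Constraint:} $\lambda\le c\lambda'$.
\item \textbf{Non-singularity (NS) Constraint:} $\lambda\ge c_1$.
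\end{itemize}
Put
\[
h(\bx,\bmu,\bS)=\frac1\beta\phi_p^{\beta}(\bx,\bmu,\bS)-\frac1{1+\beta}\int\phi_p^{1+\beta}(\boldsymbol{y},\bmu,\bS)\,d\boldsymbol{y}.
\]
The discriminant function and the score of the $j$-th component are
\[
D_j(\bx,\bt)=\pi_j\phi_p(\bx,\bmu_j,\bS_j),\qquad g_j(\bx,\bt)=\log\pi_j+h(\bx,\bmu_j,\bS_j).
\]
Let $W(\bx,\bt)$ be the set of indices $j$ maximizing $D_j(\bx,\bt)$; it contains no index of zero weight. The point $\bx$ is assigned to a cluster in $W(\bx,\bt)$, and $Z_j(\bx,\bt)$ is the indicator that this cluster is the $j$-th. With $0\cdot(-\infty)=0$, the pseudo $\beta$-likelihood at a distribution $P$ is
\begin{equation}\label{obj}
L_\beta(\bt,P)=E_P\,m_{\bt}(\bX),\qquad m_{\bt}(\bx)=\sum_{j=1}^kZ_j(\bx,\bt)\,g_j(\bx,\bt).
\end{equation}
An MPLE$_\beta$ is a maximizer of $L_\beta(\cdot,F_n)$ over $\TC$. We write $V(P)=\sup_{\bt\in\TC}L_\beta(\bt,P)$. Two matters left implicit in \cite{source} must be made precise.

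\medskip\noindent\textbf{Ties.}
The $Z_j$ are introduced in \cite{method} as indicators of cluster membership. However, the formula given for them there and in \cite{source}, namely $Z_j=I[j\in W]$, counts a tied point several times. With that reading the existence theorem is false (Section \ref{sec4}). We therefore give each point to one cluster and, unless stated otherwise, resolve a tie in favour of the largest score:
\begin{equation}\label{m}
m_{\bt}(\bx)=\max_{j\in W(\bx,\bt)}g_j(\bx,\bt).
\end{equation}
This amounts to including the allocation of tied points in the maximization.

Any other \emph{tie rule}, that is, any measurable choice of one index from $W(\bx,\bt)$, gives an integrand $m'_{\bt}$ satisfying, for each $\bt$,
\begin{equation}\label{rule}
m'_{\bt}\le m_{\bt}\ \text{everywhere},\qquad m'_{\bt}=m_{\bt}\ \text{Lebesgue almost everywhere}.
\end{equation}
Indeed, for components of positive weight, $\log(D_i/D_j)$ is a polynomial in $\bx$. Its zero set is null unless the two components are identical, in which case $g_i=g_j$.

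\medskip\noindent\textbf{Labels.}
Permuting the components does not change $L_\beta$. Uniqueness and convergence are therefore understood \emph{up to labels}; convergence to $\bt_0$ means that the distance to the finite set of permutations of $\bt_0$ tends to zero. If the maximizer $\bt_0$ is literally unique, this set is a single point and the convergence is the ordinary one.

\section{Theoretical Results}\label{sec3}

Both theorems follow from Lemma \ref{key} in Appendix \ref{appA}. It says that if $P_n\Rightarrow P$ and $\liminf L_\beta(\bt^n,P_n)\ge V(P)$, then a subsequence of $\bt^n$ converges to a maximizer of $L_\beta(\cdot,P)$, apart from the means and dispersions of components whose weights tend to zero.

\begin{theorem}[Existence]\label{exist}
For every probability distribution $P$ on $\mathbb{R}^p$, the function $L_\beta(\cdot,P)$ attains its maximum over $\TC$. In particular, this holds for $F$, and for $F_n$ with any $n\ge1$. If $P$ has a density, it holds under every tie rule.
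\end{theorem}

\begin{proof}
Apply Lemma \ref{key} with $P_n=P$ to a sequence satisfying $L_\beta(\bt^n,P)\to V(P)$. If $P$ has a density, all tie rules give the same objective function by (\ref{rule}).
\end{proof}

\begin{theorem}[Consistency]\label{cons}
Suppose that the maximizer $\bt_0$ of $L_\beta(\cdot,F)$ over $\TC$ is unique up to labels, and let $\hat{\bt}_n$ maximize $L_\beta(\cdot,F_n)$ over $\TC$. Then $\hat{\bt}_n\to\bt_0$ up to labels, almost surely and hence in probability. If $F$ has a density, the same is true of estimators that maximize the empirical objective function under any other tie rule.
\end{theorem}

\begin{proof}
The function $m_{\bt_0}$ is bounded, by Lemma \ref{bounds}. Apply the strong law of large numbers to it and to the indicators of the lower orthants with rational corners. With probability one, $F_n\Rightarrow F$ and
\begin{equation}\label{slln}
L_\beta(\hat{\bt}_n,F_n)\ge L_\beta(\bt_0,F_n)\longrightarrow V(F).
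\end{equation}
All weights of $\bt_0$ are positive, since moving the mean of a component of zero weight would produce infinitely many maximizers. By Lemma \ref{key}, on each such sample path, every subsequence of $\hat{\bt}_n$ has a further subsequence converging to a permutation of $\bt_0$. This is the first assertion.

If $F$ has a density and $\hat{\bt}_n$ maximizes $E_{F_n}m'_{\bt}$, then (\ref{rule}) gives, almost surely,
\[
E_{F_n}m_{\hat{\bt}_n}\ge E_{F_n}m'_{\hat{\bt}_n}\ge E_{F_n}m'_{\bt_0}=E_{F_n}m_{\bt_0}.
\]
Thus (\ref{slln}) still holds, and no other property of $\hat{\bt}_n$ was used.
\end{proof}

\section{An Example with Unresolved Ties}\label{sec4}

This section is not needed for the preceding proofs; it justifies our reading of (\ref{obj}). Counting a point in every cluster for which it is tied leads to
\[
L^+_\beta(\bt,P)=E_P\,m^+_{\bt}(\bX),\qquad m^+_{\bt}(\bx)=\sum_{j\in W(\bx,\bt)}g_j(\bx,\bt).
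\]
We show that Theorem 3.1 of \cite{source} fails for this function, at a normal mixture satisfying (\ref{assump}).

\begin{proposition}\label{counter}
Let $p=1$, $k=2$, $\beta=c=1$, $c_1=0.01$ and $F=0.6\,N(-1,\varepsilon^2)+0.4\,N(1,\varepsilon^2)$, with $\varepsilon>0$ sufficiently small. Almost surely, for all large $n$, the function $L_\beta^+(\cdot,F_n)$ has no maximizer in $\TC$.
\end{proposition}

\begin{proof}
The components share a variance $\sigma^2\ge0.01$, and $h=\phi_1-2^{-3/2}(2\pi\sigma^2)^{-1/2}$. If $\mu_1<\mu_2$ and both weights are positive, then $D_1>D_2$ exactly to the left of
\[
b=b(\bt)=\frac{\mu_1+\mu_2}{2}+\frac{\sigma^2}{\mu_2-\mu_1}\log\frac{\pi_1}{\pi_2}.
\]
Let $U$ be the set of such $\bt$ with $g_2(b,\bt)<g_1(b,\bt)<0$. It is open in $\TC$.

We first locate the population maximizers, starting with $P_0=0.6\,\delta_{-1}+0.4\,\delta_1$. For any $\mu$, one atom is at distance at least $1$ from $\mu$, and there $\phi_1<0.4$ by (\ref{decay}). Hence
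\[
E_{P_0}h(X,\mu,\sigma^2)\le 0.6\times0.4+(0.6-2^{-3/2})(0.02\pi)^{-1/2}<1.3.
\]
This bounds $L_\beta(\bt,P_0)$ when both atoms go to one component. When they go to different components,
\[
L_\beta(\bt,P_0)\le0.6\log0.6+0.4\log0.4+(1-2^{-3/2})(0.02\pi)^{-1/2}=1.90\ldots.
\]
Up to labels, equality holds exactly at the parameter $\bt^\circ$ with weights $(0.6,0.4)$, means $(-1,1)$ and $\sigma^2=0.01$. At $\bt^\circ$ we have $0<b<0.003$, and $g_j(b,\bt^\circ)$ is within $0.01$ of $\log\pi_j-1.41$. So $\bt^\circ\in U$.

As $\varepsilon\to0$, we have $F\Rightarrow P_0$ and $V(F)\ge L_\beta(\bt^\circ,F)\to V(P_0)$, because $m_{\bt^\circ}$ is bounded and is continuous at $\pm1$. The functions $h(\cdot,\mu,\sigma^2)$ are uniformly bounded and uniformly Lipschitz, so their expectations converge uniformly under weak convergence. By Lemma \ref{key}, for all small $\varepsilon$, every maximizer of $L_\beta(\cdot,F)$ lies in $U$ up to labels, while $V(F)>1.8$ and $\sup_{\mu,\sigma}E_Fh<1.3$.

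Fix such an $\varepsilon$ and a maximizer $\bt_0\in U$. Almost surely, the observations are distinct, $F_n\to F$ uniformly, and $L^+_\beta(\bt_0,F_n)\to V(F)$. Suppose that on such a sample path $L^+_\beta(\cdot,F_n)$ has a maximizer $\bt^n$ for infinitely many $n$. For large $n$, two identical components give a value below $2(1.3-\log2)<1.8$, so the components of $\bt^n$ differ. Then at most one observation is tied, and $L_\beta(\bt^n,F_n)\ge L^+_\beta(\bt^n,F_n)-B/n$, with $B$ as in Lemma \ref{bounds}. By Lemma \ref{key}, after relabelling and passing to a subsequence, $\bt^n\in U$ and $\bt^n\to\bt^*\in U$, where $\bt^*$ maximizes $L_\beta(\cdot,F)$.

No observation lies at $b(\bt^n)$. Otherwise a slight increase of $\pi_1$ would make its contribution jump up from $g_1+g_2$ to $g_1$, while all other contributions vary continuously. The assignments of the observations are thus constant near $\bt^n$. Differentiating in $\pi_1$, with $\pi_2=1-\pi_1$, gives $\pi_1^n=F_n(b(\bt^n))$, and so $\pi_1^*=F(b(\bt^*))$. But the derivative of $L_\beta(\cdot,F)$ in $\pi_1$ at $\bt^*$ is
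\[
\frac{F(b)}{\pi_1^*}-\frac{1-F(b)}{1-\pi_1^*}+\big[g_1(b,\bt^*)-g_2(b,\bt^*)\big]F'(b)\,\frac{\partial b}{\partial\pi_1}.
\]
The first two terms cancel and the third is positive, contradicting the maximality of $\bt^*$.
\end{proof}

\section{Concluding Remarks}\label{sec5}

Once each point belongs to one cluster, existence and consistency of the MPLE$_\beta$ are two instances of the same lemma. The data need not come from a normal mixture or have any moments. The ER constraint enters only through being preserved under limits and under deletion of components, so both theorems also hold without it.

For distributions with a density, population existence and consistency do not depend on the tie rule. Attainment of the empirical maximum is asserted only for the rule (\ref{m}), and Proposition \ref{counter} shows that it cannot be asserted with ties left unresolved.

\begin{appendices}

\section{Required Lemmas}\label{appA}

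We write $\|\bS\|$ for the largest eigenvalue of $\bS$, and put $A=(2\pi)^{-p}c_1^{1-p}$ and $B=\beta^{-1}(A/c_1)^{\beta/2}$.

\begin{lemma}\label{bounds}
If all eigenvalues of $\bS$ are at least $c_1$, then
\begin{equation}\label{decay}
\phi_p^2(\bx,\bmu,\bS)\le\frac{A}{\|\bS\|+\|\bx-\bmu\|^2}
\end{equation}
and $|h(\bx,\bmu,\bS)|\le B$. Moreover, $0<V(P)\le B$ for every distribution $P$.
\end{lemma}

\begin{proof}
With $\lambda=\|\bS\|$ we have $\det\bS\ge c_1^{p-1}\lambda$, so $\phi_p^2\le A\lambda^{-1}e^{-\|\bx-\bmu\|^2/\lambda}$. Now (\ref{decay}) follows from $e^{-u}\le(1+u)^{-1}$ for $u\ge0$. In particular $\phi_p^\beta\le\beta B$, so $h$ is a difference of two numbers in $[0,B]$. Hence $m_{\bt}\le B$ and $V(P)\le B$.

Let $\bt_t\in\TC$ have $\pi_1=1$, all means zero and all dispersions $t\boldsymbol{I}_p$, where $t\ge c_1$. By bounded convergence, as $t\to\infty$,
\[
(2\pi t)^{p\beta/2}L_\beta(\bt_t,P)=\frac1\beta E_P\,e^{-\beta\|\bX\|^2/(2t)}-\frac1{(1+\beta)^{1+p/2}}\longrightarrow\frac1\beta-\frac1{(1+\beta)^{1+p/2}}>0.\qedhere
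\]
\end{proof}

The next proof uses the Skorokhod representation (Billingsley (1999) \cite{bill}, Theorem 6.7): if $P_n\Rightarrow P$ on $\mathbb{R}^p$, then some probability space carries random vectors $\bY_n\sim P_n$ and $\bY\sim P$ such that $\bY_n\to\bY$ at every point.

\begin{lemma}\label{key}
Let $P_n\Rightarrow P$, and let $\bt^n\in\TC$ satisfy $\liminf L_\beta(\bt^n,P_n)\ge V(P)$. Then $L_\beta(\cdot,P)$ has a maximizer $\bt^*\in\TC$ such that, along a subsequence, $\pi_j^n\to\pi_j^*$ for all $j$, and $(\bmu_j^n,\bS_j^n)\to(\bmu_j^*,\bS_j^*)$ whenever $\pi_j^*>0$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which each $\pi_j^n$ has a limit $\pi_j$, and each pair $(\bmu_j^n,\bS_j^n)$ either converges or satisfies $\|\bmu_j^n\|+\|\bS_j^n\|\to\infty$. Let $J$ be the set of indices for which $\pi_j>0$ and the pair converges. Take $\bY_n\to\bY$ as above. Since $m_{\bt}\le B$, Fatou's lemma gives
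\begin{equation}\label{fatou}
0<V(P)\le E\Big[\limsup_n m_{\bt^n}(\bY_n)\Big].
\end{equation}
If $j\notin J$, then either $\pi_j^n\to0$ or, by (\ref{decay}), $\phi_p(\bY_n,\bmu_j^n,\bS_j^n)\to0$. The densities are uniformly bounded and $g_j\le\log\pi_j^n+\phi_p^\beta/\beta$, so in both cases
\begin{equation}\label{dead}
D_j(\bY_n,\bt^n)\to0\qquad\text{and}\qquad\limsup_n g_j(\bY_n,\bt^n)\le0.
\end{equation}
By (\ref{fatou}) this cannot happen for every $j$. Thus $J$ is nonempty, and $s=\sum_{j\in J}\pi_j\in(0,1]$.

Define $\bt^*$ as follows. For $j\in J$, take the weight $\pi_j/s$ and the limiting mean and dispersion. For $j\notin J$, take weight zero and copy the mean and dispersion of a fixed member of $J$. The ER and NS inequalities pass to the limit, so $\bt^*\in\TC$. By continuity and (\ref{dead}),
\[
D_j(\bY_n,\bt^n)\to sD_j(\bY,\bt^*)\ \text{ for all }j,\qquad
g_j(\bY_n,\bt^n)\to g_j(\bY,\bt^*)+\log s\ \text{ for }j\in J.
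\]
A strict inequality between the limits of two discriminant functions holds for all large $n$. Hence, at each point of the probability space, $W(\bY_n,\bt^n)\subseteq W(\bY,\bt^*)\subseteq J$ eventually, and (\ref{m}) yields
\[
\limsup_n m_{\bt^n}(\bY_n)\le m_{\bt^*}(\bY)+\log s.
\]
Substituting in (\ref{fatou}), we obtain
\[
V(P)\le L_\beta(\bt^*,P)+\log s\le V(P)+\log s.
\]
Therefore $s=1$ and $\bt^*$ is a maximizer. Finally, $s=1$ implies $\pi_j=\pi_j^*$ for all $j$.
\end{proof}

\section{Consistency with Unresolved Ties}\label{appB}

Although $L^+_\beta(\cdot,F_n)$ need not have a maximizer, the same method gives a consistency result for it. Call a maximizer $\bt_0$ of $L^+_\beta(\cdot,F)$ \emph{well separated} if every maximizing sequence in $\TC$ converges to $\bt_0$ up to labels. This is the form in which uniqueness is used in \cite{source} (the second condition of Theorem 3.2 there).

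\begin{proposition}\label{plus}
Let $F$ have a density, and let $\bt_0$ be a well separated maximizer of $L^+_\beta(\cdot,F)$. If $\bt^n\in\TC$ satisfies $L^+_\beta(\bt^n,F_n)\ge L^+_\beta(\bt_0,F_n)$, then $\bt^n\to\bt_0$ up to labels, almost surely.
\end{proposition}

\begin{proof}
Put $V^+=L^+_\beta(\bt_0,F)$. We have $m^+_{\bt}\le kB$, and $V^+>0$ because $\bt_t$ in Lemma \ref{bounds} has no ties. Fix a sample path on which $F_n\Rightarrow F$ and $L^+_\beta(\bt_0,F_n)\to V^+$. Starting from any subsequence, construct $\bY_n$, $\bY$, $J\neq\emptyset$, $s$ and $\bt^*$ exactly as in Lemma \ref{key}. Applying the same deletion and rescaling to $\bt^n$ itself gives parameters $\tilde{\bt}^n\to\bt^*$ in $\TC$.

For $i,j\in J$, the function $\log(D_i/D_j)(\cdot,\bt^n)$ is a polynomial of degree at most two, unchanged by the rescaling. Along a further subsequence, it either vanishes identically or, when divided by the norm of its coefficient vector, converges to a nonzero polynomial. That limit is almost surely nonzero at $\bY$. So the signs at $\bY_n$ and $\bY$ eventually agree, and together with (\ref{dead}) this gives $W(\bY_n,\bt^n)=W(\bY,\tilde{\bt}^n)$ eventually. Since $\log s\le0$, almost surely
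\[
\limsup_n\big[m^+_{\bt^n}(\bY_n)-m^+_{\tilde{\bt}^n}(\bY)\big]\le\log s.
\]
These differences are uniformly bounded above for large $n$, as the weights in $J$ stay away from zero. Fatou's lemma gives $\liminf L^+_\beta(\tilde{\bt}^n,F)\ge V^+-\log s$. Thus $s=1$ and $\tilde{\bt}^n$ is a maximizing sequence, so $\bt^*$ is a permutation of $\bt_0$. Its weights are positive, as in Theorem \ref{cons}. Hence $J=\{1,\ldots,k\}$ and $\bt^n\to\bt^*$ along the subsequence.
\end{proof}

Separation follows from uniqueness if one works on the set $S\subseteq\TC$ of parameters with no repeated component of positive weight. On $S$ ties are $F$-null, so $L^+_\beta(\cdot,F)=L_\beta(\cdot,F)$. Every maximizer of $L_\beta(\cdot,F)$ lies in $S$, because deleting a repeated component and rescaling raises $m_{\bt}$ everywhere. Thus $L^+_\beta(\cdot,F)$ attains its maximum over $S$, and by Lemma \ref{key} a maximizer that is unique up to labels is well separated in $S$. Since $\bt^n\in S$ implies $\tilde{\bt}^n\in S$, Proposition \ref{plus} holds with $S$ in place of $\TC$.

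Outside $S$, the function $L^+_\beta$ counts entire clusters several times. For $L^+_\beta(\cdot,F)$ on all of $\TC$, we claim neither that a maximizer exists nor that uniqueness implies separation.

\end{appendices}

\end{document}
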